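# A short proof of the age-of-information bound for distributed optimisation over networks with interference, and a corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redder, Ramaswamy and Karl (arXiv:2105.04230) state two main theorems on optimisation over unreliable networks. The first bounds the age of information (AoI). The second asserts that a penalty-based gradient algorithm converges to a neighbourhood of the local minimisers. We prove the first at full strength with one conditional estimate and one union bound. The proof also improves the finite second moment to an exponential tail, and the almost sure growth from $O(\sqrt n)$ to $O(\log n)$. We show that the second theorem is false as stated, for every step-size and penalty schedule that it admits. We then prove a corrected version by an elementary descent argument.

## I. Introduction

Suppose that $D$ agents, each controlling one block $x_i\in\mathbb R^{d_i}$ of $x=(x_1,\dots,x_D)\in\mathbb R^d$, want to solve

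$$\text{minimise } F(x):=\mathbb E[f(x,\xi)]\quad\text{subject to } x\in\mathcal X. \tag{1}$$

They take asynchronous stochastic gradient steps on $bF+P$, where $P$ is a penalty function for $\mathcal X$ and the weight $b$ decreases to zero. Their messages can be lost. At time $n$, agent $j$ therefore knows only an old value $x_i^{n-\tau_{ij}(n)}$ of block $i$. The lag $\tau_{ij}(n)$ is the *age of information*.

Redder, Ramaswamy and Karl [1] assume that each link succeeds with positive probability and forgets its own past exponentially fast. Their Theorem 1 says that the ages are then dominated by a square-integrable random variable and are eventually at most $\sqrt n$. Their Theorem 2 says that the algorithm converges to within $D\varepsilon$ of the local minimisers of (1), where $\varepsilon$ bounds the gradient errors. We ask how simply these statements can be proved.

The AoI proof in [1] samples an outage of length $m$ at spacing $\sqrt m$ and accumulates the deviations from independence. It then builds a dominating variable for each edge, and combines these inductively along a walk that visits every node twice. The closest later work [2] obtains moment bounds under the weaker hypothesis of $\alpha$-mixing, which we do not treat. The convergence argument in [1] rests on the differential inclusion analysis of [3]. In [4], a moment bound on the AoI is assumed and the ODE method is applied. We have not had access to the related conference paper [5], and our comments concern the arXiv text [1] only.

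Our tools are classical. A uniform conditional chance of success gives a geometric waiting time [6, §10.11]. Dividing the available time among the parts of a path already appears in [1, Lemma 2]. Methods with a vanishing weight on the objective, and the need for that weight to vanish slowly, are known from Bakushinskii and Polyak [7], Cabot [8] and Solodov [9]. Our descent estimate adapts the usual analysis of one sweep of block coordinate descent [10]. Subtracting the tail of the noise series is a standard device in stochastic approximation.

*Main contribution:* Theorem 1 below contains [1, Theorem 1], under the same hypotheses. The simplification is that a **fixed** sampling distance suffices. The dependence on the past need not tend to zero, since it only has to be smaller than the success probability. Thus no error terms accumulate, and no induction over dominating variables is needed.

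We do not prove [1, Theorem 2] as stated, because Proposition 1 refutes it. Theorem 2 is our replacement. It changes the hypotheses on the penalty schedule, the errors and the clocks, and its error radius has a different constant. It gives approximate stationarity in general and approximate optimality for convex problems.

## II. Preliminaries

### A. Notation

Norms are Euclidean, and $\nabla_i$ is the gradient in block $i$. Slot $n$ lies between times $n-1$ and $n$.

A random variable $\bar\tau$ *stochastically dominates* $\tau$ if $\mathbb P(\tau>m)\le\mathbb P(\bar\tau>m)$ for all $m\ge0$. In [1] this inequality is printed as strict. Ours will be strict whenever that is possible, namely whenever $\mathbb P(\tau>m)<1$.

### B. Standard facts

We use the first Borel–Cantelli lemma and the almost sure convergence of $L^2$-bounded martingales. We also use Abel's inequality: if $\sum c_m$ converges in $\mathbb R^d$ and the weights $w_m\ge0$ are nonincreasing, then $\sum w_mc_m$ converges and

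$$\Big\|\sum_{m\ge n}w_mc_m\Big\|\le w_n\sup_{t\ge n}\Big\|\sum_{m=n}^t c_m\Big\|.$$

## III. Problem setup

The model is that of [1]. The agents form the set $V=\{1,\dots,D\}$. The penalty function $P\ge0$ is continuous and vanishes exactly on $\mathcal X$.

### A. Network and channel model

In slot $n$ the network is a random directed graph $G^n=(V,E^n)$ from a family $\mathcal G$. The network is *stochastically strongly connected*. This means that the union $(V,E)$ of the graphs in $\mathcal G$ is strongly connected, and that for some $\varepsilon_0>0$ we have $\mathbb P(G^n=G)>\varepsilon_0$ for all $n$ and all $G\in\mathcal G$.

Edge $(i,j)$ *succeeds* in slot $n$ if it is present and its signal-to-interference-plus-noise ratio reaches the decoding threshold. We denote this event by $A^n_{ij}$, and put $\mathcal F^m_{ij}:=\sigma(A^1_{ij},\dots,A^m_{ij})$.

### B. Communication protocol

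Agents store and forward the newest version they have of every block. Thus $\tau_{ii}(n)=0$ and $0\le\tau_{ij}(n)\le n$.

There is a fixed integer $N\ge1$ such that any value held by $i$, or a newer version of it, reaches $j$ after $N$ further successes of $(i,j)$. This property is stated in the proof of [1, Lemma 1], which then takes $N=1$. We keep $N$ general.

### C. Gradient descent iteration

Let $Y^n$ be the set of agents that update at time $n$. The local counter of agent $i$ is $\nu(n,i):=1+\#\{m<n:i\in Y^m\}$. Given positive sequences $a$ and $b$, define

$$\alpha_i^n:=a(\nu(n,i))\,\mathbf 1_{\{i\in Y^n\}},\qquad \hat X_i^n:=\big(x_1^{n-\tau_{1i}(n)},\dots,x_D^{n-\tau_{Di}(n)}\big).$$

The algorithm is

$$x_i^{n+1}=x_i^n-\alpha_i^n\Big(b(\nu(n,i))\nabla_if(\hat X_i^n,\xi^n)+\nabla_iP(\hat X_i^n)+\varepsilon_i^n\Big). \tag{2}$$

Here $\varepsilon_i^n$ is an additive error. The sample $\xi^n$ is a fresh copy of $\xi$, independent of the history formed by the earlier samples and all $Y^m,\hat X^m_j$ with $m\le n$.

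### D. Assumptions

The hypotheses of [1] are as follows.

- **(A1)** $\nabla_xf$ is continuous, and locally Lipschitz in $x$ for each $\xi$. Also $\nabla F=\mathbb E\nabla_xf$, and $\xi$ takes values in a compact space.
- **(A2)** (i) $\nabla P$ is locally Lipschitz. (ii) $\nabla P\ne0$ outside $\mathcal X$. (iii) If $x\in\partial\mathcal X$, then $\nabla P(y)^\top(x-y)\le0$ for all $y$ near $x$.
- **(A3)** (i) $\sum a(n)=\sum b(n)=\infty$ and $\sum a(n)^2<\infty$. (ii) $b$ is nonincreasing and $b(n)/a(n)\to0$. (iii) $\limsup_n\sup_{s\le t\le1}a(\lfloor tn\rfloor)/a(n)<\infty$ for $0<s\le1$. (iv) $a\le1$. (v) For some $\kappa$, $a(n)\le\kappa a(m)$ whenever $m\le n$.
- **(A4)** $\sup_n\|x^n\|<\infty$ a.s.
- **(A5)** $\liminf_n\nu(n,i)/n>0$ a.s. for every $i$.
- **(A6)** $\limsup_n\|\varepsilon^n\|\le\varepsilon$ a.s., for a constant $\varepsilon>0$.
- **(A7)** For each $(i,j)\in E$ there are $G\in\mathcal G$ and $p,q\in(0,1)$ such that (i) $\mathbb P(A^n_{ij}\mid G^n=G)>p$ for all $n$, and (ii) $|\mathbb P(A^n_{ij})-\mathbb P(A^n_{ij}\mid\mathcal F^m_{ij})|\le q^{n-m}$ a.s. for $n>m\ge0$.

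In [1], the conditioning in (A7)(ii) is written "$\mid A^1_{ij},\dots,A^m_{ij}$". It is applied there to histories of failures, so it means conditioning on $\mathcal F^m_{ij}$. Since $E$ is finite, we take the same $p$ and $q$ for all edges. Different edges may depend on one another arbitrarily.

For the corrected convergence theorem, we replace (A3) by (B1), replace (A6) by (B2), and add (B3).

- **(B1)** $\sum a(n)=\infty$, $\sum a(n)^2<\infty$, and (A3)(v) holds. Moreover,
$$b(n)\downarrow0,\qquad \frac{b(2n)}{b(n)}\to1,\qquad b(n+1)^{-2}-b(n)^{-2}=O(a(n)).$$
- **(B2)** $\limsup_n\|\varepsilon^n\|/b(n)\le\varepsilon$ a.s., for a constant $\varepsilon\ge0$.
- **(B3)** Almost surely there are $T<\infty$ and times $n_0<n_1<\cdots$, which may depend on the sample path, such that
$$1\le\sum_{n_k\le n<n_{k+1}}\alpha_i^n\le T\qquad\text{for all } i,k.$$

Condition (B1) makes the weight of the objective vanish slowly, and (B2) measures the errors on the scale of that weight. Condition (B3) says that the agents make comparable progress. It follows from (A5) for step sizes of order $1/n$ (Section V).

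## IV. Analysis of the algorithm

### A. AoI analysis

Put $\rho:=\varepsilon_0p/2$, and fix an integer $\Delta\ge1$ with $q^\Delta\le\rho$.

**Theorem 1.** *Under (A7), for all $i,j\in V$ and all integers $n,m\ge0$,*

$$\mathbb P(\tau_{ij}(n)>m)<ND\,(1-\rho)^{\lfloor m/(ND\Delta)\rfloor}. \tag{3}$$

*Consequently, a single nonnegative integer-valued random variable $\bar\tau$ with an exponential tail stochastically dominates all $\tau_{ij}(n)$, and $\tau_{ij}(n)=O(\log n)$ a.s. In particular,*

$$\mathbb E[\bar\tau^2]<\infty\qquad\text{and}\qquad\mathbb P(\tau_{ij}(n)>\sqrt n\ \text{ i.o.})=0.$$

*Proof.* Every edge $e$ succeeds in every slot with probability at least $\varepsilon_0p=2\rho$. By (A7)(ii),

$$\mathbb P(A_e^{s+\Delta}\mid\mathcal F_e^s)\ge2\rho-q^\Delta\ge\rho\qquad(s\ge0).$$

Conditioning successively on every $\Delta$-th slot shows that $e$ fails throughout a given block of $\ell\Delta$ slots with probability at most $(1-\rho)^\ell$.

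For (3) we may assume $i\ne j$ and $n>m$. Let $\ell=\lfloor m/(ND\Delta)\rfloor$, and take a path from $i$ to $j$ with fewer than $D$ edges. Starting at time $n-m$, allot $N$ consecutive blocks of $\ell\Delta$ slots to each edge, in the order of the path. This uses fewer than $ND$ blocks, so it ends by time $n$. If every block contains a success of its edge, then $x_i^{n-m}$ or a newer value reaches $j$, and so $\tau_{ij}(n)\le m$. A union bound over the blocks gives (3).

Define $\mathbb P(\bar\tau>m)$ as the minimum of $1$ and the right side of (3). Finally, for $m=\lfloor c_0\log n\rfloor$ with $c_0$ large, that right side is summable in $n$, and Borel–Cantelli applies. ∎

### B. Convergence results

Let $\mathcal X^*$ be the set of local minimisers of (1). Theorem 2 of [1] asserts that (A1)–(A7) imply

$$\lim_{n\to\infty}x^n\in\overline B_{D\varepsilon}(\mathcal X^*)\quad\text{a.s.}, \tag{4}$$

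where $\overline B_{D\varepsilon}$ denotes the closed $D\varepsilon$-neighbourhood.

**Proposition 1.** *For every $D$ and all sequences $a,b$ satisfying (A3), there is an instance satisfying (A1)–(A7) for which (4) fails. In this instance $F$ is strongly convex, $P$ is convex, and there is no noise or packet loss.*

*Proof.* By (A3)(i) and (ii), $\sum a(n)b(n)<\infty$. Choose $\mu>0$ with $\mu a(n)b(n)\le\frac12$ for all $n\ge1$. Then

$$\theta:=\prod_{n\ge1}\big(1-\mu a(n)b(n)\big)>0.$$

Take $d_i=1$, $x^0=(1,\dots,1)$, $\varepsilon^n=0$, and

$$f(x,\xi)=\tfrac\mu2\|x\|^2,\qquad\mathcal X=[-1,1]^D,\qquad P(x)=\sum_i\max\{|x_i|-1,0\}^2.$$

Let all agents update at every time, over a complete lossless network. Then (A1), (A2), (A5) and (A7) hold, with (A2)(iii) following from convexity. Assumption (A6) holds with $\varepsilon=\theta/(2D)$.

Since $\nabla P=0$ on $\mathcal X$, induction gives

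$$x^n=\prod_{m=1}^n\big(1-\mu a(m)b(m)\big)\,x^0\in\mathcal X.$$

So (A4) holds and $x^n\to\theta x^0$. But $\mathcal X^*=\{0\}$ and $\|\theta x^0\|\ge\theta>D\varepsilon$. ∎

For example, $a(n)=1/(n+1)$ and $b(n)=a(n)/\log(n+3)$ satisfy (A3). With $\mu=1$ they give $\theta\ge\prod_{n\ge2}(1-n^{-2})=\frac12$.

The proof in [1] breaks in the second part of its appendix, where $x^n$ is said to track the attractor of the dynamics with $b$ frozen. Inside $\mathcal X$, those dynamics have speed of order $b$. When $\sum a(n)b(n)<\infty$, the iterates can stop before they arrive.

**Theorem 2.** *Assume (A1), (A2)(i)–(ii), (A4), (A5), (A7) and (B1)–(B3). Let $L$ be a Lipschitz constant of $\nabla P$ on the ball $K=\{x:\|x\|\le1+\sup_n\|x^n\|\}$, and put $C:=2(L+2)T$. Almost surely, the following hold.*

1. *Every limit point of $(x^n)$ lies in $\mathcal X$.*
2. $\liminf_n\|\nabla F(x^n)+\nabla P(x^n)/b(n)\|\le CD\varepsilon$.
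3. *If $F$ and $P$ are convex, $x^*$ solves (1), and $R:=\limsup_n\|x^n-x^*\|$, then*
$$\limsup_nF(x^n)\le F(x^*)+CD\varepsilon R.$$
*In this case $\operatorname{dist}(x^n,\mathcal X^*)\to0$ if $\varepsilon=0$. If $F$ is also $\mu$-strongly convex, then $R\le2CD\varepsilon/\mu$.*

The proof is in the Appendix. The constant $C$ depends on the sample path through $L$ and $T$.

Statement 2 is an approximate stationarity condition. To see this, suppose the following uniform form of (A2)(iii) holds: $\nabla P(x)^\top(z-x)\le0$ whenever $z\in\mathcal X$ and $\|z-x\|<\delta$. Let $y$ be the limit of a subsequence realising the lower limit in statement 2. Taking inner products with $z-x^n$ gives

$$\nabla F(y)^\top(z-y)\ge-CD\varepsilon\|z-y\|\qquad\text{for all } z\in\mathcal X\text{ with }\|z-y\|<\delta.$$

## V. Practical verifiability

The network hypothesis is unchanged, and (B2) holds with $\varepsilon=0$ when the sampled gradients are computed exactly. For the other two new conditions, take

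$$a(n)=\frac1{n+1},\qquad b(n)=\frac1{\sqrt{\log(n+3)}}.$$

Then (B1) holds, and (B3) follows from (A5). Indeed, there is $\eta>0$ such that $\eta n\le\nu(n,i)\le2n$ for all $i$ and all large $n$. For an integer $J\ge2$ and $n_k=J^k$,

$$\sum_{n_k\le n<n_{k+1}}\alpha_i^n=\log\frac{\nu(n_{k+1},i)}{\nu(n_k,i)}+o(1).$$

The ratio eventually lies in $[\eta J/2,\,2J/\eta]$. It suffices to choose $J$ with $\log(\eta J/2)\ge2$ and to discard finitely many $k$.

The same argument covers any step size between two positive multiples of $1/n$, including the one used in the experiment of [1]. With synchronous updates, (B3) holds with $T=2$ for every nonsummable step size $a\le1$.

## VI. Further examples

Proposition 1 shows that (A3) must change. The next examples show that changing it is not enough. The first two use the instance of Proposition 1, with the schedule of Section V and $\mu=1$.

*Condition (B2) cannot be weakened to (A6).* Set $\varepsilon^n=-b(n+1)x^n$. Then $x^n=x^0$ for all $n$, although $\varepsilon^n\to0$.

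*Without convexity, the limit need not be a local minimiser.* Take $f=-\frac12\|x\|^2$ and $x^0=0$, with no errors. The iterates stay at the strict maximum.

*Condition (B3) cannot be omitted.* Take two scalar agents with no delays or errors, and let

$$F=\tfrac12\|x\|^2,\qquad P=\tfrac12(x_1-x_2)^2,\qquad x^0=(1,1).$$

The sequences $a(n)=(n+3)^{-2/3}$ and $b(n)=(\log(n+3))^{-2}$ satisfy (B1). During $[2^k,2^{k+1})$, let only agent 1 update if $k$ is even, and only agent 2 if $k$ is odd. Then (A5) holds.

Each update replaces $x_i$ by a convex combination of $x_i$ and $x_j/(1+b(\nu(n,i)))$, where $j$ is the idle agent. Over the $k$-th interval, $\min\{x_1,x_2\}$ is therefore divided by at most $1+O(k^{-2})$. So the iterates stay bounded away from the unique minimiser $0$.

## VII. Conclusion and future work

The AoI theorem of [1] follows, in a stronger form, from sampling each edge at a fixed spacing and taking a union bound along a path. The convergence theorem of [1] is false as stated, but a corrected version follows from the logarithmic AoI bound and one descent inequality. We do not claim that (B1)–(B3) are the weakest possible conditions. For nonconvex problems we obtain approximate stationarity only along a subsequence, and we have not addressed when it holds at all limit points.

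## Appendix: Proof of Theorem 2

All estimates hold almost surely, and their constants may depend on the sample path. By (A1), $\nabla F$ is continuous, and $\nabla_xf(x,\xi)$ is bounded uniformly in $\xi$ when $x$ is bounded.

*First part (removing delays and noise).* Since $b$ is monotone and $b(2n)/b(n)\to1$, we have $1/b(n)=O(n^{1/4})$. With (A5), the same two properties give

$$b(\nu(n,i))/b(n)\to1. \tag{5}$$

Also $n\,a(n)^2\le\kappa^2\sum_ma(m)^2$, so (A5) gives $\alpha_i^n=O(n^{-1/2})$. The bracket in (2) is bounded by (A4) and (B2). Theorem 1 therefore yields

$$\|x^{n+1}-x^n\|+\|\hat X_i^n-x^n\|=O(n^{-1/2}\log n)=o(b(n)). \tag{6}$$

Let $M_i^n:=\nabla_if(\hat X_i^n,\xi^n)-\nabla_iF(\hat X_i^n)$. For each integer $s$, the partial sums of $\sum_n\alpha_i^nM_i^n\mathbf 1_{\{\|\hat X_i^n\|\le s\}}$ form a martingale. It is $L^2$-bounded because $\sum_n(\alpha_i^n)^2\le\sum_ma(m)^2$. By (A4), all the indicators equal $1$ for some $s$. Hence $\sum_n\alpha_i^nM_i^n$ converges. Abel's inequality and (5) give

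$$r_i^n:=\sum_{m\ge n}b(\nu(m,i))\,\alpha_i^mM_i^m=o(b(n)).$$

The sequence $z^n:=x^n-r^n$ then satisfies

$$z_i^{n+1}=z_i^n-\alpha_i^nu_i^n,\qquad u_i^n:=b(\nu(n,i))\nabla_iF(\hat X_i^n)+\nabla_iP(\hat X_i^n)+\varepsilon_i^n. \tag{7}$$

By (6), the points $z^n$, $z^{n+1}$ and $\hat X_i^n$ are all within $o(b(n))$ of $x^n$. In particular, they eventually lie in $K$.

*Second part (descent over one window).* Put

$$I_k:=[n_k,n_{k+1}),\qquad y_k:=z^{n_k},\qquad b_k:=b(\nu(n_k,1)),\qquad\Phi_k:=b_kF+P.$$

Summing the last condition of (B1) over the updates of agent 1 in $I_k$ gives $b_{k+1}^{-2}-b_k^{-2}=O(1)$. Consequently,

$$\sum_kb_k^2=\infty,\qquad b_k/b_{k+1}=1+O(b_k^2). \tag{8}$$

For $n\in I_k$ we have $b_{k+1}\le b(\nu(n,1))\le b_k$. By (5) and (8), both $b(n)$ and $b(\nu(n,i))$ equal $(1+o(1))b_k$, uniformly on $I_k$.

For each $\delta>0$, uniform continuity and boundedness of $\nabla F$ on $K$ give an $L_\delta$ with $\|\nabla F(x)-\nabla F(y)\|\le\delta+L_\delta\|x-y\|$ on $K$. Eventually $b_kL_\delta\le1$. Thus, uniformly on $K$,

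$$\|\nabla\Phi_k(x)-\nabla\Phi_k(y)\|\le(L+1)\|x-y\|+o(b_k). \tag{9}$$

For $n\in I_k$, the mean value theorem gives a point $w^n$ on the segment $[z^n,z^{n+1}]$ such that

$$\Phi_k(z^n)-\Phi_k(z^{n+1})=\sum_i\alpha_i^n\,(u_i^n)^\top v_i^n,\qquad v_i^n:=\nabla_i\Phi_k(w^n).$$

Since $w^n-\hat X_i^n=o(b_k)$, (7), (9) and (B2) give $\|u_i^n-v_i^n\|\le(\varepsilon+o(1))b_k$. Define

$$Q_k:=\sum_{n\in I_k}\sum_i\alpha_i^n\big(\|u_i^n\|^2+\|v_i^n\|^2\big).$$

Summing over $I_k$, and using $2u^\top v=\|u\|^2+\|v\|^2-\|u-v\|^2$, we obtain

$$2\big(\Phi_k(y_k)-\Phi_k(y_{k+1})\big)\ge Q_k-DT\big(\varepsilon^2+o(1)\big)b_k^2. \tag{10}$$

Cauchy–Schwarz in each block gives

$$\|z^n-y_k\|^2\le TQ_k\qquad(n_k\le n\le n_{k+1}), \tag{11}$$

and the same bound follows for $w^n$ with $n\in I_k$.

For each $i$ we have $\sum_{n\in I_k}\alpha_i^n\ge1$, so some $n\in I_k$ has $\|v_i^n\|^2\le Q_k$. Applying (9) to this $w^n$ and $y_k$, and using $T\ge1$, gives

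$$\|\nabla_i\Phi_k(y_k)\|\le(L+2)\sqrt{TQ_k}+o(b_k).$$

Put $g_k:=\|\nabla\Phi_k(y_k)\|/b_k$ and $c:=1/(4D(L+2)^2T)$. Squaring and summing over $i$ gives $Q_k/2\ge cb_k^2g_k^2-o(b_k^2)$.

Insert this in (10). Note that $DT/2\le c(CD)^2$, and that $b_k-b_{k+1}=o(b_k^2)$ by (8). For any fixed $\lambda>CD\varepsilon$ and $\ell\in\mathbb R$, the bounded sequence $W_k:=\Phi_k(y_k)-\ell b_k$ therefore satisfies

$$W_{k+1}\le W_k-cb_k^2\big(g_k^2-\lambda^2\big)\qquad\text{for all large }k. \tag{12}$$

*Third part (the three conclusions).*

**Statement 1.** Since $b_k\to0$, (12) implies

$$P(y_{k+1})\le P(y_k)-c\|\nabla P(y_k)\|^2+o(1).$$

Let $\bar P:=\limsup_kP(y_k)$. Choose a subsequence along which $P(y_{k+1})\to\bar P$ and $y_k\to y$. Then $\bar P\le P(y)-c\|\nabla P(y)\|^2$, while $P(y)\le\bar P$. So $\nabla P(y)=0$. By (A2)(ii), $y\in\mathcal X$, and hence $\bar P=0$.

Now (10) gives $Q_k\to0$. By (11), the sequences $(x^n)$ and $(y_k)$ have the same limit points, and these lie in $\mathcal X$.

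**Statement 2.** If $\liminf_kg_k>\lambda$, then (8) and (12) force $W_k\to-\infty$, which is impossible. Hence $\liminf_kg_k\le CD\varepsilon$. At $n=n_k$, (9) gives

$$b(n)\nabla F(x^n)+\nabla P(x^n)=\nabla\Phi_k(y_k)+o(b_k).$$

Dividing by $b(n)=(1+o(1))b_k$ proves the claim.

**Statement 3.** Fix $R'>R$ and take $\ell=F(x^*)+\lambda R'$. Convexity gives $\Phi_k(y_k)-\Phi_k(x^*)\le b_kg_kR'$ for large $k$. As $P(x^*)=0$, this says that $W_k\le b_kR'(g_k-\lambda)$. Since $g_k^2-\lambda^2\ge2\lambda(g_k-\lambda)$, (12) yields

$$W_{k+1}\le(1-2\gamma b_k)W_k,\qquad\gamma:=c\lambda/R'.$$

By (8), the numbers $h_k:=\max\{W_k,0\}/b_k$ eventually satisfy $h_{k+1}\le(1-\gamma b_k)h_k$. Because $\sum b_k=\infty$, they tend to zero. As $P\ge0$, we have $F(y_k)\le\ell+h_k$, so every limit point $y$ of $(x^n)$ has $F(y)\le\ell$. Letting $\lambda\downarrow CD\varepsilon$ and $R'\downarrow R$ proves the stated bound.

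If $\varepsilon=0$, every limit point is feasible and optimal, so $\operatorname{dist}(x^n,\mathcal X^*)\to0$. If $F$ is $\mu$-strongly convex, take a limit point $y$ with $\|y-x^*\|=R$. Since $x^*$ minimises $F$ over the convex set $\mathcal X$, which contains $y$,

$$\tfrac\mu2R^2\le F(y)-F(x^*)\le CD\varepsilon R.$$

Thus $R\le2CD\varepsilon/\mu$. ∎
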